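# The price of a simple M-step in mixed effects models

Claude

*Autonomous unpublished manuscript*

**Summary.** An EM algorithm is easy to program when its E-step passes a few numbers to an M-step of fixed form. We determine how fast such an algorithm can be for the covariance matrix of $q$ normal random effects, optimizing over all choices of missing data, Gaussian or not. Speed is measured by the large sample local relaxation time. The upper bounds treat the fixed effects and the residual variance as known.

Suppose that the augmented log-likelihood is a combination of $k$ analytic functions that do not depend on the design, and let $\kappa$ bound the ratio of total to residual variance. For $q\ge2$ and large $\kappa$, the best worst case relaxation time has exact order $\kappa^{1/p}$, where $p$ is an explicit step function of $k$. With two random effects it is infinite for $k<8$, and its order falls to $\kappa$, $\kappa^{1/2}$ and $\kappa^{1/3}$ at $k=8$, $24$ and $48$. Switching among a fixed number of such algorithms does not improve the order. For $q=1$, three functions are necessary and sufficient for a bounded relaxation time, and we give a closed form algorithm.

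Two further theorems allow the M-step to depend on the design. In particular, with $m$ groups and $q=1$, the best worst case relaxation time of Gaussian augmentations with $k$ statistics, parameter expanded or not, is within 1 of $m^{1/k}$.

*Keywords*: Data augmentation; EM algorithm; Lower bounds; Parameter expansion; Rate of convergence; Sufficient statistics; Variance components

## 1. Introduction

The EM algorithm of Dempster *et al.* (1977) replaces one difficult maximization by a sequence of easy ones. The choice of missing data determines both how easy these are and how many are needed. For the mixed effects model, Meng and van Dyk (1998) showed that rescaling the random effects can reduce the number of iterations enormously. They also met two obstacles. They set aside their optimal working parameter because its M-step was too complicated. And in a simulation with two random effects and one response per group, both the standard and the rescaled algorithm were very slow when the residual variance was small. Their paper thus leaves a basic question: can a better choice of missing data make EM both simple and uniformly fast?

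Later work supplied better choices. These include parameter expansion (Liu *et al.*, 1998; van Dyk, 2000) and augmentations that equalize the residual variances (Tak *et al.*, 2020); van Dyk and Meng (2010) give a survey. Zhou *et al.* (2019) compared EM with a related minorization algorithm. Tan (2023) found optimal working parameters for some state space models. Gross *et al.* (2012) determined the algebraic complexity of the unaugmented likelihood in the one-way layout. The optimality results that we know of for mixed models compare the members of a prescribed family of augmentations, so they cannot exclude a better construction outside that family.

Here we prescribe only the number of quantities that pass from the E-step to an M-step of fixed form. The missing data are arbitrary. The answer to the question is then yes for one random effect and no for two or more. In the second case we find the exact order of the best attainable speed.

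Several ingredients have precedents.

- The differencing argument for functions of linear combinations is classical (see Diaconis and Shahshahani (1984)).
- Polynomials were used as approximate sufficient statistics by Huggins *et al.* (2017).
- Normal scale mixtures and marked Poisson processes were used to produce exactly quadratic log-likelihoods by Polson *et al.* (2013) and Donner and Opper (2018).
- Random working parameters appear in Meng and van Dyk (1999).

Section 2 states the results and gives the algorithm for one random effect. Section 3 constructs the optimal implementations for several random effects. Section 4 derives the lower bounds, and Section 5 comments on their scope.

## 2. Implementations and their speed

### 2.1. The model and the standard implementations

Consider independent groups $y_i=X_i^{\rm T}\beta+Z_i^{\rm T}b_i+e_i$, for $i=1,\dots,m$. Here $b_i\sim N_q(0,T)$ and $e_i\sim N(0,\sigma^2I)$ are independent, and $Z_i$ is $q\times n_i$. We hold $\beta$ and $\sigma^2$ fixed. After centring and scaling,

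$$y_i\sim N(0,V_i),\qquad V_i=I+Z_i^{\rm T}TZ_i,\qquad T>0. \tag{2.1}$$

We call $(Z_1,\dots,Z_m)$ the design. The Fisher information in a direction $\Delta$ is

$$I_{\rm obs}[\Delta]=\tfrac12\sum_i{\rm tr}\{(V_i^{-1}Z_i^{\rm T}\Delta Z_i)^2\}.$$

An *augmentation of size $k$* is a random element $Y_{\rm aug}$, on any measurable space, of which the data are a function not involving $T$, and whose density has the form

$$\log f(Y_{\rm aug}\mid T)=s_0(Y_{\rm aug})+\sum_{j=1}^ks_j(Y_{\rm aug})\,\eta_j(T). \tag{2.2}$$

The $\eta_j$ are real analytic on $T>0$, and any normalizing function is counted among them. The E-step computes the conditional expectations of $s_1,\dots,s_k$, and the M-step needs nothing else.

Let $I_{\rm aug}[\Delta]=E\{(\partial_\Delta\log f)^2\}$. The *relaxation time* $R(T)$ is the least $R\le\infty$ such that $I_{\rm aug}\le R\,I_{\rm obs}$. It is the reciprocal of the smallest fraction of observed information. By the rate formula of Dempster *et al.* (1977), $1-1/R(T)$ is the local rate of EM when the design and its augmentation are replicated many times.

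That formula is usually written with the expected negative Hessian in place of $I_{\rm aug}$. When $s$ is integrable this matrix is at least $I_{\rm aug}$, by Fatou's lemma applied to second differences of the likelihood ratio. In our constructions the two coincide, because each conditional density can be differentiated twice under the integral sign. Our lower bounds also remain valid when $\beta$ and $\sigma^2$ are unknown, since fixing them restricts both quadratic forms to a subspace.

An *implementation of size $k$* consists of functions $\eta_1,\dots,\eta_k$ and, for every design, an augmentation (2.2) that uses these functions. The missing data may depend on the whole design and need not be independent across groups. Define

$$R^*(\kappa)=\sup R(T),$$

where the supremum is over all designs that identify $T$ and all $T$ with $V_i\le\kappa I$ for every $i$. For an algorithm that *switches among $N$ implementations*, we replace $R(T)$ by the least of the $N$ relaxation times. This credits the algorithm with a perfect switching rule.

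For $q=2$, the standard implementation has size 4 and the fully rescaled implementation of Meng and van Dyk (1998) has size 9. For $q=1$ and a balanced design with coefficient of determination $D$, their relaxation times are $1/D^2$ and $1/\{2D(1-D)\}$. These cross at $D=2/3$. The ratio of total to residual variance is then $1/(1-D)$.

### 2.2. Several random effects

Put $k_0=0$ and

$$k_p=\sum_{j=1}^{2p}\binom{q+2j-1}{2j}. \tag{2.3}$$

For $q=2$ this gives $8,24,48,\dots$, and for $q=3$ it gives $21,94,251,\dots$.

**Theorem 1.** Let $q\ge2$, $k\ge1$ and $k_p\le k<k_{p+1}$.

(a) There are $c>0$ and $\kappa_0$, depending only on $q$, $k$ and $N$, such that every algorithm that switches among $N$ implementations of size at most $k$ has

$$R^*(\kappa)\ge c\,\kappa^{1/p}\qquad(\kappa\ge\kappa_0).$$

For $p=0$ this means $R^*(\kappa)=\infty$.

(b) If $p\ge1$, then for each $\kappa\ge2$ there is a single implementation of size $k_p$ with

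$$R^*(\kappa)\le C\,\kappa^{1/p},$$

where $C$ depends only on $q$ and $p$. It augments each group separately, and its M-step maximizes a concave polynomial of degree $2p$ in $T$.

Thus, with two random effects, no implementation of size below 24 avoids a worst case slowdown of order $\kappa$. No finite size removes the slowdown altogether.

### 2.3. An alternative implementation for a scalar random effect

**Theorem 2.** Let $q=1$. There is an implementation of size 3 with $R(T)<47$ for every design and every $T$. No implementation of size at most 2 has a relaxation time that is bounded over all designs and all $T$.

We prove the first assertion here and the second in Section 4.4. Write $\tau=T$ and $\lambda_i=Z_iZ_i^{\rm T}$, and ignore groups with $\lambda_i=0$. Up to an ancillary part, a group reduces to a scalar $y\sim N(0,V)$, where $V=1+t$ and $t=\lambda_i\tau$. Put $u=y^2/2$.

Each group chooses its own augmentation at random. Independently of $y$, let $S$ be exponential with rate $t^2$, censored at 1. Gamma distributions are specified by shape and rate.

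* If $S<1$, add the random effect $b\sim N(0,t)$, with $y\mid b\sim N(b,1)$, and an independent $H\sim{\rm Ga}(3/2,1/t)$.
* If $S=1$, add $J\mid y\sim{\rm Poisson}(ut^3/V)$. Given $J$, add independent $G\sim{\rm Ga}(J+1/2,V)$ and $H\sim{\rm Ga}(3J,1/t)$, with $H=0$ if $J=0$.

All powers of $t$ and $V$ cancel from the joint density. Since $(1+t^3)/V=1-t+t^2$, the augmented log-likelihoods in the two cases are, up to constants,

$$-St^2-(b^2/2+H)/t\qquad\text{and}\qquad(u-G)t-(1+u)t^2-H/t.$$

Both are combinations of $\tau$, $\tau^2$ and $1/\tau$.

With $\omega=\exp(-t^2)$, the E-step evaluates for each group, at the current $\tau$,

$$\begin{aligned}
A_i&=\omega\Big(u-\frac1{2V}-\frac{ut^3}{V^2}\Big),\qquad B_i=\omega u+\frac{1-\omega}{t^2},\\
C_i&=\frac{3\omega ut^4}{V}+(1-\omega)\Big(\frac{3t}2+\frac t{2V}+\frac{ut^2}{V^2}\Big).
\end{aligned} \tag{2.4}$$

The M-step maximizes the strictly concave function

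$$\tau\sum\lambda_iA_i-\tau^2\sum\lambda_i^2B_i-\tau^{-1}\sum C_i/\lambda_i .$$

The update is therefore the unique positive root of a cubic.

Using $E(u)=V/2$, the augmented information about $t$ in one group is

$$E(2B_i+2C_i/t^3)=\omega(1+4t)+6(1-\omega)/t^2.$$

Its ratio to the observed information $1/(2V^2)$ is

$$2(1+t)^2(1+4t)e^{-t^2}+12(1+t)^2(1-e^{-t^2})/t^2. \tag{2.5}$$

In the first term, bound the logarithm of the polynomial by its tangent at $t=1$. This gives at most $40\exp\{1.8(t-1)-t^2\}<15$. The second term is at most 32, because $(1+t)^2\le2(1+t^2)$ and $(1+x)(1-e^{-x})\le4x/3$ for $x\ge0$. Summing over groups gives $R(T)<47$. We have not tried to optimize this constant.

### 2.4. Variations

The proof of Theorem 1(a) uses badly conditioned designs, and it uses the fact that the $\eta_j$ are chosen before the design. The next result needs neither. It covers the design in the single-response simulation of Meng and van Dyk (1998). Write $T=LL^{\rm T}$ for the Choleski factorization.

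**Theorem 3.** Let $q\ge2$ and $n_i=1$, and let the vectors $z_i=Z_i$ be drawn independently from a distribution with a density. With probability 1 the following holds. Take any finite collection of augmentations (2.2), of any sizes, tailored in any way to the design. Suppose that the first derivatives of all the $\eta_j$ with respect to $L$ are rational, with a common non-vanishing denominator of degree $\rho$. If

$$\binom{\rho+q-1}{q-1}\le m,$$

then the least of their relaxation times is unbounded in $T$.

For $q=2$, a bounded relaxation time therefore needs $\rho\ge m$. The unaugmented likelihood has $\rho=4m$. So in this class uniform speed allows the denominator degree to be reduced by at most a factor of 4.

We can also allow parameter expansion if the missing data are Gaussian. A *Gaussian scheme with $k$ statistics* for a given design has $Y_{\rm aug}\sim N\{0,\Omega(\phi)^{-1}\}$, with the data a fixed linear function of $Y_{\rm aug}$. The precision matrices $\Omega(\phi)$ lie in an affine space of dimension $k$; the log-determinant is not counted. The expanded parameter $\phi$ determines $T$, and every $T>0$ occurs.

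The rate of parameter-expanded EM is governed by the least augmented information among the lifts of a direction $\Delta$ to the expanded space (Liu *et al.*, 1998). We use the integrated form of this criterion. A scheme *has relaxation time at most $R$* if every smooth path of $T$ lifts, from any starting $\phi$, to a path along which $I_{\rm aug}\le R\,I_{\rm obs}$. Without expansion this says that $\sup_TR(T)\le R$.

**Theorem 4.**

(a) Let $q=1$. Every design with $m$ groups has a Gaussian scheme with $k$ statistics and relaxation time at most $m^{1/k}$. For every $R<m^{1/k}-1$ there is a design with $m$ groups for which no such scheme, expanded or not, has relaxation time at most $R$.

(b) Let $q\ge2$ and $n_i=1$, with $z_1,\dots,z_m$ pairwise non-parallel. A Gaussian scheme with $k$ statistics and relaxation time at most $R$ satisfies $kR\ge m$.

Part (a) shows that the non-Gaussian missing data in Theorem 2 are essential. In part (b), equality holds for the unaugmented data.

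## 3. A polynomial implementation

This section proves Theorem 1(b). Constants depend only on $q$ and $p$.

Let $\mathcal P$ be the span of 1 and the functions $(z^{\rm T}Tz)^j$, for $z\in\mathbf R^q$ and $1\le j\le2p$. Expanding in monomials of $z$ shows that $\dim\mathcal P\le k_p+1$.

After an ancillary part is set aside, a group is $y\sim N_n(0,V)$ with $n\le q$ and $V=I+Z^{\rm T}TZ\ge I$. It suffices to augment this group so that the log-likelihood lies in $\mathcal P$ and, for any direction $\Delta$ of $V$,

$$I_{\rm aug}[\Delta]\le C\kappa^{1/p}\|\Delta\|_V^2\quad\text{whenever }V\le\kappa I, \tag{3.1}$$

where $\|\Delta\|_V^2={\rm tr}\{(V^{-1}\Delta)^2\}$.

### 3.1. Subtracting a function from the log-likelihood

For symmetric $n\times n$ matrices $x$, and $a\sim N_n(0,I)$, define

$$|x|^2=E(a^{\rm T}xa)^2,\qquad P(x)=E(a^{\rm T}xa)^{2p}.$$

Then $|\cdot|$ is a Euclidean norm that dominates the operator norm $\|\cdot\|$. The polynomial $P$ is convex, depends only on the eigenvalues of $x$, and satisfies $|x|^{2p}\le P(x)\le C|x|^{2p}$.

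Let $\xi$ be standard normal in this Euclidean space, let $G\sim{\rm Ga}(2,1)$ independently, and put

$$M_\epsilon h(x)=E\,h\{x+\epsilon(2G)^{1/2}\xi\}.$$

The Fourier multiplier of $M_\epsilon$ is $(1+\epsilon^2|\omega|^2)^{-2}$. Hence

$$M_\epsilon(1-\epsilon^2\nabla^2)^2h=h \tag{3.2}$$

for smooth $h$ with polynomially bounded derivatives.

Given a polynomially bounded function $\mu\ge0$, consider a Poisson process of points $(c,g)$ with intensity

$$\mu(c)\,N(c;x,2\epsilon^2g)\,ge^{-g},\qquad g>0,$$

where $N(c;x,v)$ is the spherical normal density. Its total intensity is $M_\epsilon\mu(x)$. Up to a constant, its log-likelihood for $x$ is

$$-M_\epsilon\mu(x)-\sum_{(c,g)}\frac{|x-c|^2}{4\epsilon^2g}. \tag{3.3}$$

Its information in a direction $\delta$ is

$$E\Big[\mu\{x+\epsilon(2G)^{1/2}\xi\}\,\frac{\langle\xi,\delta\rangle^2}{2\epsilon^2G}\Big], \tag{3.4}$$

which is finite because $E(1/G)=1$. Including this process in the missing data subtracts $M_\epsilon\mu$ from the log-likelihood and adds only a concave quadratic.

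### 3.2. The augmentation

Put $B=\kappa+\|y\|^2$ and $w=B^{-1/(2p)}$. Given $y$, draw a matrix $A>0$ with density proportional to

$$\det(A)^3\det(V)^{3+(n+1)/2}\exp\{-BP(x)\},\qquad x=A^{1/2}VA^{1/2}-I. \tag{3.5}$$

The matrix $x'=V^{1/2}AV^{1/2}-I$ has the same eigenvalues as $x$. Its density is proportional to $\det(I+x')^3\exp\{-BP(x')\}$ on $x'>-I$. Hence the normalizing constant in (3.5) does not involve $V$.

The log-likelihood of $(y,A)$ is $F(x)-BP(x)$ plus a constant, where

$$F(x)=(3+n/2)\log\det(I+x)-\tfrac12\,y^{\rm T}A^{1/2}(I+x)^{-1}A^{1/2}y.$$

We remove $F$ with two Poisson processes. Put

$$\alpha=\min\{1,\lambda_{\min}(A)\},\quad\epsilon=\alpha w,\quad B'=B+\log(1/\alpha),\quad b=1+y^{\rm T}Ay.$$

Let $\chi$ be a fixed smooth cut-off, equal to 1 for $|x|\le1/4$ and to 0 for $|x|\ge1/2$. Then $\chi F$ and its first four derivatives are bounded by $Cb$.

To treat the rest of $F$, take a fixed smooth function of $V$, with bounded derivatives, that equals 1 on $V\ge I$ and vanishes outside $V\ge I/2$. Multiply $(1-\chi)F$ by it and call the result $F_1$. On $V\ge I/2$ we have $|F|\le CB'(1+|x|)$, and the derivatives of $F$ with respect to $V$ of orders 1 to 4 are bounded by $CB$. Each differentiation with respect to $x$ costs at most a further factor $C/\alpha$. Since $\epsilon\le\alpha$ and $F_1$ vanishes for $|x|\le1/4$,

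$$|(1-\epsilon^2\nabla^2)^2F_1|\le C_1B'\zeta,\qquad\zeta(x)=\{1-\chi(2x)\}P(x).$$

Define

$$\mu_1=(1-\epsilon^2\nabla^2)^2F_1+C_1B'\zeta,\qquad F_2=\chi F-C_1B'M_\epsilon\zeta .$$

Then $0\le\mu_1\le2C_1B'\zeta$, and by (3.2) we have $F=M_\epsilon\mu_1+F_2$ on $V\ge I$.

The function $\zeta$ vanishes near 0, so it and its first four derivatives are bounded by $CP$. Also $M_\epsilon P\le C(P+\epsilon^{2p})$ and $B'\epsilon^{2p}\le2$. Hence $F_2$ and its first four derivatives are bounded by $C(b+B'P)$. For a suitable $C_2$, the function

$$\mu_2=(1-w^2\nabla^2)^2F_2+C_2(b+B'P)$$

therefore satisfies $0\le\mu_2\le2C_2(b+B'P)$.

Given $(y,A)$, add independent Poisson processes as in Section 3.1, one with $(\mu_1,\epsilon)$ and one with $(\mu_2,w)$. By (3.2) and (3.3), the augmented log-likelihood is a constant plus

$$-BP(x)-C_2B'M_wP(x)-\sum_{\text{first}}\frac{|x-c|^2}{4\epsilon^2g}-\sum_{\text{second}}\frac{|x-c|^2}{4w^2g}.$$

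This is concave in $T$. It lies in $\mathcal P$, because $a^{\rm T}xa$ is a constant plus $z^{\rm T}Tz$ with $z=ZA^{1/2}a$.

### 3.3. The augmented information

Let $V\le\kappa I$, and put $h=1+\|(I+x)^{-1}\|$ and $r=1+|x|/w$. The density of $x'$, together with the bound $\|(I+x)^{-1}\|\det(I+x)\le(1+|x|)^{n-1}$, gives

$$E(h^3r^j\mid y)\le C_j\quad\text{for every }j. \tag{3.6}$$

We also have $1/\alpha\le Bh$, $B'\le2Bh$ and $b\le r(1+y^{\rm T}V^{-1}y)$. The direction $\Delta$ corresponds to $\delta=A^{1/2}\Delta A^{1/2}$, and $|\delta|\le Cr\|\Delta\|_V$.

The augmented score is a sum of four terms.

* The score of $y$ has mean square $\|\Delta\|_V^2/2$.
* The score of (3.5) is at most $C(1+B|x|^{2p-1})\,r\,\|\Delta\|_V\le Cw^{-1}r^{2p}\|\Delta\|_V$ in absolute value.
* By (3.4) and $\zeta\le C|x|^{6p}$, the first process has conditional information at most
$$CB'\epsilon^{-2}(wr)^{6p}|\delta|^2\le Cw^{-2}h^3r^{6p}|\delta|^2.$$
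* The second process has conditional information at most $Cw^{-2}(b+hr^{2p})|\delta|^2$.

By (3.6),

$$I_{\rm aug}[\Delta]\le C\,E\{B^{1/p}(1+y^{\rm T}V^{-1}y)\}\,\|\Delta\|_V^2.$$

Finally, $B\le\kappa(1+y^{\rm T}V^{-1}y)$ and $y^{\rm T}V^{-1}y\sim\chi^2_n$. This proves (3.1). $\square$

## 4. Theoretical derivations

### 4.1. A reduction to one variance

A sample drawn under a large variance is exponentially unlikely under a small one. If the augmented information is small, however, the log-likelihood of that sample is nearly flat around the true value. The following lemma measures how far a polynomial can do both.

Write $\phi=(t,\psi)$ with $t$ scalar, and let $\Psi$ be a closed ball centred at 0. Fix $K\ge4$, and put

$$W=[\tfrac13,\tfrac23]\times\Psi,\qquad W'=[\tfrac14,\tfrac34]\times2\Psi,\qquad\phi_*=(1/K,0).$$

Let $U$ be a connected open set that contains $W'$ and $\phi_*$.

**Lemma 1.** Let $R\ge1$, $d\ge1$ and $\pi>0$, and assume the following.

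(i) The functions $1,\eta_1,\dots,\eta_k$ are linearly independent and analytic on $U$. Their combinations $f$ with $\nabla_\psi f\equiv0$ form a space $\mathcal G$ of polynomials in $t$ of degree at most $d$, and $\dim\mathcal G\le2p+2$.

(ii) For $\nu=1,2,\dots$ there is a family of densities $\exp\{s_0+s^{\rm T}\eta^{(\nu)}(\phi)\}$, where $\eta^{(\nu)}\to\eta$ locally uniformly with all derivatives. Under it some statistic $Y$ is $N\{0,v_\nu(\phi)\}$, and $v_\nu(\phi)\to t$ locally uniformly.

(iii) On a set $E_\nu\subset W$ of relative volume at least $\pi$, the information about $t$ is at most $R$, and the information about $\psi$ has trace at most $\epsilon_\nu\to0$.

Then $K\le CR^p$, where $C$ depends only on $d$, $\pi$ and the dimension of $\psi$.

*Proof.* Put $b=11R^{1/2}$ and $\dim\mathcal G=r+1$. Give polynomials the Euclidean norm of their coefficients.

*Step 1: selecting a sample point.* The Wronskian of an orthonormal basis of $\mathcal G$ is a non-zero polynomial of bounded degree. Its norm is bounded below, because the subspaces of polynomials of degree at most $d$ form a compact set. It is therefore bounded away from 0 outside a set of $t$ of small measure. After discarding at most half of $E_\nu$, we may assume that $t$ lies in a closed set on which

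$$\|g\|\le C\max_{0\le j\le r}|g^{(j)}(t)|\qquad(g\in\mathcal G). \tag{4.1}$$

Let $f$ be the random log-likelihood function. We claim that, for $\phi\in E_\nu$ and large $\nu$,

$$|\partial_tf(\phi)|\le10R^{1/2},\quad|\nabla_\psi f(\phi)|\le10\epsilon_\nu^{1/2},\quad f(\phi)-f(\phi_*)\ge K/6-5 \tag{4.2}$$

hold together with $P_\phi$-probability at least $1/4$. Each of the first two fails with probability at most $0.01$. For the third, $P_\phi(Y^2\ge1/3)\ge0.31$, whereas

$$P_\phi\{Y^2\ge1/3,\ f(\phi)-f(\phi_*)<K/6-5\}\le e^{K/6-5}P_{\phi_*}(Y^2\ge1/3)\le e^{-5}.$$

This proves the claim. By Fubini's theorem there is a sample point whose log-likelihood $f_\nu$ satisfies

$$\int_{G_\nu}e^{f_\nu}\ge c\int_{W'}e^{f_\nu}, \tag{4.3}$$

where $G_\nu$ is the part of $E_\nu$ on which (4.2) holds for $f_\nu$.

*Step 2: short flat intervals carry little mass.* Let $J$ be an interval of length $\ell\le1/b$, and let $MJ$ be its concentric enlargement by $M=(b\ell)^{-1/(j+1)}$, where $j\ge1$. If $|f'|\le CM^jb$ on $MJ$, then $f$ varies by at most $C$ there. Hence

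$$\int_Je^f\le C'(b\ell)^{1/(j+1)}\int_{MJ}e^f. \tag{4.4}$$

The length of $MJ$ is at most $(b\ell)^{1/2}$.

*Step 3: the coefficient vectors $s_\nu$ of $f_\nu$ are bounded.* In this step only, constants may depend on $\eta$. Suppose that $\|s_\nu\|\to\infty$ along a subsequence. We may assume that $s_\nu^{\rm T}\eta^{(\nu)}/\|s_\nu\|$ converges to a non-constant analytic function. At every point this limit has a non-zero directional derivative of some order $j\ge1$. We can thus cover $W$ by finitely many balls, with doubles inside $W'$, such that on each double $|\partial_\delta^jf_\nu|\asymp\|s_\nu\|$ for some $j$ and some unit vector $\delta$.

On $G_\nu$ we have $|\partial_\delta f_\nu|\le b$ for large $\nu$. If $j=1$, then $G_\nu$ eventually misses the ball.

If $j\ge2$, consider a chord of the ball parallel to $\delta$. By Rolle's theorem, the set where $|\partial_\delta f_\nu|\le b$ consists of at most $j$ intervals. By divided differences, the length $\ell$ of such an interval $J$ satisfies $\|s_\nu\|\ell^{j-1}\le Cb$, so $\ell\to0$ uniformly. Lagrange interpolation at $j-1$ equally spaced points of $J$ gives $|\partial_\delta f_\nu|\le CM^{j-1}b$ on $MJ$.

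Apply (4.4) and integrate over the chords. The ratio of the two integrals in (4.3) tends to 0, a contradiction.

*Step 4: passing to the limit.* Along a subsequence, $f_\nu$ minus a constant converges with its derivatives to a combination $f$ of the $\eta_j$. By Fatou's lemma, (4.3) holds for $f$ and $\limsup G_\nu$. This set has positive volume, and $\nabla_\psi f=0$ on it. By analyticity, $f=g(t)$ with $g\in\mathcal G$. Consequently

$$\int_Ge^g\ge c\int_{1/4}^{3/4}e^g, \tag{4.5}$$

where $G$ is the set of $t\in[1/3,2/3]$ at which (4.1) holds, $|g'(t)|\le b$, and $g(t)-g(1/K)\ge K/6-5$.

The part of $[1/3,2/3]$ where $|g'|\le b$ consists of at most $d$ intervals. Polynomial interpolation shows that (4.4) applies to the short ones with $j=d$. For a small constant $c_1$, those shorter than $c_1/b$ therefore carry at most half of the left-hand side of (4.5). So there is a point $t_1\in G$, lying in an interval of length at least $c_1/b$, with

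$$e^{g(t_1)}\ge c\int_{1/4}^{3/4}e^g.$$

Normalize so that $g(t_1)=0$. Markov's inequality for polynomials gives $|g^{(j)}(t_1)|\le Cb^j$. By (4.1), $\|g\|\le Cb^r$.

When $r$ is odd we gain one power of $b$. By (4.1) we can write $g=ag_r+\tilde g$, where

$$g_r(t)=(t-t_1)^r+O(|t-t_1|^{r+1}),\qquad\|g_r\|\le C,\qquad\|\tilde g\|\le Cb^{r-1}.$$

For a small constant $c_2$, we have $ag_r\ge c|a|$ on one of the two intervals $t_1\pm[c_2,2c_2]$. Since $\int_{1/4}^{3/4}e^g\le C$, it follows that $|a|\le Cb^{r-1}$.

In both cases $\|g\|\le Cb^{2\lfloor r/2\rfloor}\le CR^p$. The lemma follows from $K/6-5\le-g(1/K)\le C\|g\|$. $\square$

### 4.2. Derivation for several random effects

We now prove Theorem 1(a). For one implementation, let $\mathcal F$ be the span of $1,\eta_1,\dots,\eta_k$, which we may take to be linearly independent. For a unit vector $z$, let $\mathcal G_z$ be the space of functions $g$ such that $g(z^{\rm T}Tz)\in\mathcal F$.

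**Lemma 2.** If $q\ge2$ and $k<k_{p+1}$, there is a unit vector $z$ such that, for each of the $N$ implementations, $\mathcal G_z$ consists of polynomials of degree at most $k$ and has dimension at most $2p+2$.

*Proof.* Suppose that, for one implementation, $k+1$ pairwise non-parallel vectors $z_i$ have functions $g_i\in\mathcal G_{z_i}$ that are not polynomials of degree at most $k$. Then $\sum c_ig_i(z_i^{\rm T}Tz_i)$ is constant for some coefficients with, say, $c_1\ne0$. For each $i>1$ choose $\Delta_i$ with $z_i^{\rm T}\Delta_iz_i=0$ and $z_1^{\rm T}\Delta_iz_1=1$. Applying $\prod_{i>1}\partial_{\Delta_i}$ gives $g_1^{(k)}=0$, a contradiction. So only finitely many directions are exceptional.

For any other $z$, let $\mathcal E(z)\subset\{1,\dots,k\}$ be the set of degrees of the non-constant members of $\mathcal G_z$. Then $\dim\mathcal G_z=|\mathcal E(z)|+1$. Classify the directions by their $N$ sets of degrees. There are finitely many classes, so one class $\mathcal Z$ is not contained in the zero set of any non-zero form.

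Fix an implementation and let $\mathcal E$ be its set of degrees on $\mathcal Z$. For $j\in\mathcal E$ and $z\in\mathcal Z$, the space $\mathcal F$ contains a polynomial with leading part $(z^{\rm T}Tz)^j$. At $T=aa^{\rm T}$ these leading parts become $(z^{\rm T}a)^{2j}$. They span all forms of degree $2j$ in $a$, since a non-zero functional annihilating them would give a non-zero form vanishing on $\mathcal Z$. Counting dimensions degree by degree,

$$k\ge\sum_{j\in\mathcal E}\binom{q+2j-1}{2j}.$$

The summands increase with $j$. Thus $|\mathcal E|\ge2p+2$ would imply $k\ge k_{p+1}$. $\square$

Suppose that $\kappa\ge16$ and $R^*(\kappa)<\infty$, and take $z$ from Lemma 2. Let the $\nu$th design consist of one single-response group with covariate $z$, together with a fixed identifying design whose covariates are divided by $\nu$. Use the coordinates

$$T=(\kappa t/2-1)I+\psi,\qquad z^{\rm T}\psi z=0.$$

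Take $U$ to correspond to $T>0$, take $\Psi$ small, and put $K=\kappa/4$.

The first response has variance $\kappa t/2$, so a multiple of it serves as $Y$. On $W$, the observed information converges uniformly to $1/(2t^2)$ for $t$ and to 0 for $\psi$. Also $V_i\le\kappa I$ on $W$ for large $\nu$.

For infinitely many $\nu$, one and the same implementation has $R(T)\le R^*(\kappa)$ on a fraction at least $1/N$ of $W$. Lemma 1 applies with $\eta^{(\nu)}=\eta$ and $R=\max\{1,5R^*(\kappa)\}$. It gives

$$\kappa\le C\max\{1,R^*(\kappa)\}^p.$$

For $\kappa>C$ this is impossible if $p=0$, and it is the stated bound if $p\ge1$. $\square$

### 4.3. Derivation for a fixed design

To prove Theorem 3, write $z_i=z_{iq}(\zeta_i^{\rm T},1)^{\rm T}$. With probability 1 the $\zeta_i\in\mathbf R^{q-1}$ are distinct, and no non-zero polynomial whose degree $\rho$ satisfies the condition of the theorem vanishes at all of them.

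Let $Q$ be the common denominator. Write its leading homogeneous part as $L_{qq}^eQ_1(L)$, where $L_{qq}$ does not divide $Q_1$. Choose a $(q-1)\times(q-1)$ Choleski factor $L_1$ such that $Q_1$, with leading block $L_1$ and $L_{qq}=0$, is a non-zero polynomial in the rest of the last row. Then there is an index $i$ such that

$$Q_1(L_*)\ne0,\qquad L_*=\begin{pmatrix}L_1&0\\-\zeta_i^{\rm T}L_1&0\end{pmatrix}.$$

Note that $L_*^{\rm T}z_i=0$, whereas $L_*^{\rm T}z_j\ne0$ for $j\ne i$.

Let $e_q$ be the last coordinate vector. For $u\in\mathbf R^q$ with $u_q>0$, consider the submodels

$$L_\nu(u)=\nu^{e+2}(L_*+\nu^{-1}e_qu^{\rm T}).$$

Use the coordinates $t=\|u\|^2$ and $\psi=(u_1,\dots,u_{q-1})/u_q$. Then

$$V_i=1+\nu^{2e+2}z_{iq}^2\,t,\qquad\nabla_u\log V_j=O(1/\nu)\quad(j\ne i).$$

So a multiple of $y_i$ serves as $Y$, and the observed information has the same limit as in Section 4.2.

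After multiplication by a constant, $Q\{L_\nu(u)\}$ converges to $u_q^e$. For each augmentation, the gradients in $u$ of the $\eta_j$ are polynomial vectors, of degree at most some fixed $d\ge1$, divided by this denominator. Take an orthonormal basis of the span of these numerators. Along a subsequence the dimension is constant and the bases converge. Integrating from $u=e_q$ gives functions $\eta^{(\nu)}\to\eta$ as in condition (ii). The limits, together with 1, are linearly independent and analytic, and their gradients are polynomials divided by $u_q^e$.

If a combination of the limits has the form $g(\|u\|^2)$, then $2u_1g'(1+u_1^2)$ is an odd polynomial of degree at most $d$. By analyticity, $g$ is a polynomial of degree at most $d$. Thus condition (i) holds with $p=d$.

If the least relaxation time were bounded, Lemma 1 would bound $K$ by a constant, as in Section 4.2. But here $K$ is arbitrary. $\square$

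### 4.4. Derivation for a scalar random effect

It remains to prove the second assertion of Theorem 2. Suppose that $k\le2$, that 1 and the $\eta_j$ are linearly independent, and that the relaxation time is bounded. Consider a single group $y\sim N(0,1+\lambda\tau)$, with augmented density $f_\tau$. Minkowski's inequality gives

$$\|f_\tau^{1/2}-f_{\tau'}^{1/2}\|_2\le\frac12\int_\tau^{\tau'}I_{\rm aug}^{1/2}. \tag{4.6}$$

First, $\eta$ is unbounded near 0. By analyticity there are points $\tau_l$, arbitrarily close to 1, for which the vectors $\eta(\tau_l)-\eta(1)$ form a basis. Since $I_{\rm aug}\le C/\tau^2$, inequality (4.6) bounds the corresponding log-likelihood ratios with high probability. So there is a constant $C$, free of $\lambda$, with $P_1(\|s\|\le C)\ge0.9$. Changing measure from $\tau=1$ to $\tau=1/\lambda$,

$$0.2\le P_1(y^2\ge1+\lambda,\ \|s\|\le C)\le\exp\{C\|\eta(1/\lambda)-\eta(1)\|-\lambda/4\}.$$

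This proves unboundedness. Hence the vectors $s$ for which $s^{\rm T}\eta(\tau)$ has a finite limit at 0 form a space of dimension at most 1.

Now take $\lambda=1$, so that $I_{\rm aug}$ is bounded. Then $\int_0^1|\partial_\tau f_\tau^{1/2}|\,d\tau$ is square integrable. So $f_\tau$ converges almost everywhere to a density $f_0$, and $\|f_\tau^{1/2}-f_0^{1/2}\|_2\le C\tau$. In particular $P_\tau(f_0=0)\le C\tau^2$.

On $\{f_0>0\}$ we must have $f_\tau=f_0\exp\{s\,h(\tau)\}$, with $s$ scalar and a single function $h$ satisfying $h(0+)=0$. The convex function $M(a)=E_0(e^{as})$ satisfies

$$M(0)=1,\qquad1-C\tau^2\le M\{h(\tau)\}\le1.$$

Unless $sh\equiv0$, strict convexity forces $h$ to have one sign, say $h\ge0$, and gives $M(a)\le1-ca$ for small $a>0$. Therefore $h(\tau)=O(\tau^2)$. If $a_1>0$ is in the range of $h$, then $(e^{sh}-1)_+\le(h/a_1)e^{sa_1}$ for $h\le a_1$.

In either case, the total variation distance between $f_\tau$ and $f_0$ is $O(\tau^2)$. But the distance between $N(0,1+\tau)$ and $N(0,1)$ is of order $\tau$, a contradiction. $\square$

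### 4.5. Derivation for Gaussian schemes

We may assume $R\ge1$. Fix a base point, and transform $Y_{\rm aug}$ linearly so that $\Omega=I$ there. The standardized responses at the base point are then $e_i^{\rm T}Y_{\rm aug}$, for orthonormal vectors $e_i$.

The distance from $I$ to $\Omega$ in the metric ${\rm tr}\{(\Omega^{-1}d\Omega)^2\}$ is the Frobenius norm $\|\log\Omega\|_{\rm F}$ (Bhatia, 2007, chapter 6). So the endpoint of a lifted path satisfies

$$\|\log\Omega\|_{\rm F}\le R^{1/2}\int(2I_{\rm obs})^{1/2}. \tag{4.7}$$

*Proof of Theorem 4(b).* Start from $T=\tau I$ with $\tau$ large. For each $j$, lower the eigenvalue in the direction $z_j$ from $\tau$ to 1, and let $\Omega_j$ be the lifted endpoint. Along this path $\log V_j$ falls by $\log\tau+O(1)$, and every other $\log V_i$ falls by $O(1)$. Therefore

$$e_j^{\rm T}\Omega_j^{-1}e_j=O(1/\tau),\qquad\|\log\Omega_j\|_{\rm F}\le R^{1/2}\{\log\tau+O(1)\}.$$

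Fix $\gamma<1$. Let $E_j$ be the span of the eigenvectors of $\Omega_j$ with eigenvalues above $\tau^\gamma$. Then $\dim E_j\le R/\gamma^2+o(1)$.

From the matrices $\Omega_j-I$, choose a basis of their span that has maximal volume. Its index set $J$ has $|J|\le k$. By Cramer's rule, every $\Omega_j-I$ has coefficients of modulus at most 1 in this basis. Hence

$$\Omega_j\le(k+1)I+\sum_{l\in J}\Omega_l.$$

Let $E=\sum_{l\in J}E_l$, and let $x$ be the projection of $e_j$ on $E^\perp$. By the Cauchy–Schwarz inequality,

$$\|x\|^4\le(x^{\rm T}\Omega_jx)(e_j^{\rm T}\Omega_j^{-1}e_j)=O(\tau^{\gamma-1})\|x\|^2.$$

So the $m$ orthonormal vectors $e_j$ are asymptotically contained in $E$, and $m\le\dim E\le kR/\gamma^2+o(1)$. Let $\tau\to\infty$ and then $\gamma\to1$. $\square$

*Proof of Theorem 4(a).* After rescaling, $y_i\sim N(0,\tau+v_i)$ with $v_1\le\dots\le v_m$.

For the upper bound, cut the indices into at most $k$ blocks, ending at $m_l=\lfloor m^{l/k}\rfloor$, with $m_0=0$. Let $v_i^-$ be the least $v$ in the block of $i$. Write $y_i$ as an $N(0,\tau+v_i^-)$ variable plus independent noise. This is a blockwise version of the augmentation of Tak *et al.* (2020), and it has one statistic per block. Since $m_l\le m^{1/k}(m_{l-1}+1)$,

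$$\#\{i:v_i^-\le v\}\le m^{1/k}\,\#\{i:v_i\le v\}\quad\text{for all }v.$$

Integrating gives $\sum(\tau+v_i^-)^{-2}\le m^{1/k}\sum(\tau+v_i)^{-2}$, as required.

For the lower bound, choose $R'>R$ with $(1+R')^k\le m$, and choose $\gamma<1$ with $R/\gamma^2<R'$. Take $v_i=\exp(-\Lambda_i)$, where $\Lambda_i=\Lambda^{m+1-i}$ and $\Lambda$ is large. Lift the path that decreases from $\tau=1$, and let $\Omega_j$ be the precision at $\tau=v_j$.

By (4.7), $\|\log\Omega_j\|_{\rm F}\le(Rj)^{1/2}\Lambda_j\{1+o(1)\}$. So $\|\Omega_j\|\le\exp(C\Lambda_j)$, and the eigenvalues above $\exp(\gamma\Lambda_j)$ have an eigenspace $E_j$ of dimension at most $R'j$.

At $\tau=v_j$ the first $j$ responses are independent, with variances at most $2\exp(-\Lambda_j)$. Hence $x^{\rm T}\Omega_jx\ge\exp(\Lambda_j)/2$ for every unit vector $x\in{\rm span}(e_1,\dots,e_j)$.

Put $j_1=1$ and $j_{l+1}=1+\lfloor R'(j_1+\dots+j_l)\rfloor$. By induction $j_{l+1}\le(1+R')^l$, so $j_{k+1}\le m$. For each $l\le k+1$, a dimension count gives a unit vector $x_l\in{\rm span}(e_1,\dots,e_{j_l})$ orthogonal to $E_{j_1},\dots,E_{j_{l-1}}$.

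The $(k+1)\times(k+1)$ matrix with entries $x_l^{\rm T}(\Omega_{j_h}-I)x_l$ has rank at most $k$. In its column $h$:

* the diagonal entry is at least $\exp(\Lambda_{j_h})/3$;
* the entries below the diagonal have modulus at most $\exp(\gamma\Lambda_{j_h})$;
* all entries have modulus at most $\exp(C\Lambda_{j_h})$.

In the expansion of the determinant, any non-identity permutation first leaves the diagonal in some column $h$, and it does so below the diagonal. Relative to the diagonal product, its term is at most $\exp\{-(1-\gamma)\Lambda_{j_h}+o(\Lambda_{j_h})\}$. These estimates are uniform over schemes. The determinant is therefore non-zero for large $\Lambda$, a contradiction. $\square$

## 5. A concluding remark

For one random effect, a random choice of augmentation gives an EM algorithm that is both simple and uniformly fast. For two or more, Theorem 1 shows that no choice of missing data achieves this with an M-step of fixed form, and it gives the order of the loss.

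These are worst case statements about local rates, and a given data set may be much easier. The E-step in Section 3 involves integrals whose dimension depends only on $q$, but we have not evaluated them and make no claim about computing time.

The lower bounds do not cover steps that maximize the actual likelihood in $T$, non-Gaussian parameter expansion, or algorithms that choose among infinitely many augmentations according to the current iterate. A uniformly fast general-purpose EM-type algorithm for several random effects must use a device of this kind, or an M-step that depends on the design, or give up a finite-dimensional analytic representation (2.2).
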